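# A short proof that split inequalities describe the integer quadratic hull in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Letchford showed that split inequalities completely describe the closed convex set associated with unconstrained integer quadratic programming in two variables. We give a short, self-contained proof of this theorem. It uses a shortest lattice basis and one polynomial identity, and it needs no classification of lattice polygons, zero sets or extreme rays. The method also works for three variables. Adding the positive semidefinite inequalities then gives a complete description for at most three integer variables and any number of continuous variables, all unrestricted in sign.

**Keywords** Mixed-integer non-linear programming · Split inequalities · Lattice reduction · Convex analysis

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

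## 1 Introduction

An *unconstrained mixed-integer quadratic program* asks for the minimum of a quadratic function over $\mathbb{Z}^{n_1}\times\mathbb{R}^{n_2}$. Put $n=n_1+n_2$. If each product $x_ix_j$ is given its own variable $y_{ij}$, the task becomes that of minimising a linear function over

$$F_{n_1,n_2}=\left\{(x,y)\in(\mathbb{Z}^{n_1}\times\mathbb{R}^{n_2})\times\mathbb{R}^{\binom{n+1}{2}}:\ y_{ij}=x_ix_j\ \ (1\le i\le j\le n)\right\}.$$

As in Burer and Letchford [3], the closed convex hull of this set is written $\mathrm{MIQ}_{n_1,n_2}$.

Two consecutive integers never have a negative product. Hence, for all $v\in\mathbb{Z}^n$ and $s\in\mathbb{Z}$, the *split inequality*

$$(2s+1)v^Tx+\sum_{i=1}^n v_i^2y_{ii}+2\sum_{1\le i<j\le n}v_iv_jy_{ij}+s(s+1)\ge 0 \tag{1}$$

is valid for $\mathrm{MIQ}_{n,0}$. The culminating result of [3], Theorem 8 there, states that $\mathrm{MIQ}_{2,0}$ is exactly the set of points satisfying all split inequalities. Our purpose is to give a simpler proof of it.

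The earlier proofs analyse the integer zeros of a quadratic that is non-negative on the lattice. We avoid this by first fixing a point $(x,y)$ that satisfies (1), and letting the decomposition of the quadratic depend on $x$. After a small perturbation, the quadratic is a non-negative combination of three split quadratics, plus an affine function. The affine function need only be non-negative at $x$, and this follows from convexity.

Earlier work is discussed in Sect. 2, and notation is set up in Sect. 3. The theorem is proved in Sect. 4. Sect. 5, which that proof does not need, treats three integer variables and the mixed case. Some closing comments appear in Sect. 6.

## 2 Literature review

We describe the existing proofs in Sect. 2.1, and the sources of our tools in Sect. 2.2.

### 2.1 Split inequalities and complete descriptions

The inequalities (1) are due to Letchford [10], and their separation was studied by Buchheim and Traversi [2].

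The proof in [3] distinguishes cases according to the rank of the quadratic part of a valid inequality. Rank one is handled with a generalised family of split inequalities and a rational approximation argument. Rank two is subdivided by the number of integer zeros, and relies on a domination lemma and on classification results for lattice polygons without interior lattice points. In the last subcase, a quadratic vanishing at $(0,0)$, $(1,0)$ and $(0,1)$ is written as a combination of three split quadratics. That formula is the closest precursor of our argument: identity (3) below is the same formula with an affine term added. Our contribution is the observation that, on a suitable triangle, this extended formula makes all the other cases unnecessary.

Recently, Wei, Xu and Yu [13] showed that split inequalities describe $\mathrm{MIQ}_{n,0}$ if and only if $n\le5$. They identify facets with perfect Delaunay polyhedra, using Erdahl's structure theorem for quadratics that are non-negative on $\mathbb{Z}^n$ [6]. They then apply the known classification of those polyhedra, which for $n\le 5$ is also due to Erdahl (see [5,6]). Their result covers more dimensions than ours and includes our Theorems 1 and 2. For those theorems, only the proofs are offered as new.

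### 2.2 Reduced bases

The basis used in Sect. 4 is the reduced basis of Lagrange [9]. Its three-dimensional counterpart, the *obtuse superbase*, is due to Selling [12]; see Conway and Sloane [4]. We include the short existence proofs of both.

The simplices that we build on these bases are those of Freudenthal's triangulation [8], and they are the classical Delaunay simplices of lattices in dimensions two and three. Interpolation over Freudenthal's triangulation is a standard device in discrete convex analysis [11]. Selling's decomposition has also been used, in a similar spirit, to construct finite difference schemes with non-negative weights [1,7].

## 3 Valid inequalities and non-negative quadratics

This section restates membership of the convex sets in terms of polynomials.

By a *quadratic* we mean a real polynomial $q$ of degree at most two in $z=(z_1,\dots,z_n)$. Its homogeneous part of degree two is denoted by $Q$. We call $q$ *valid* if it is non-negative on $\mathbb{Z}^{n_1}\times\mathbb{R}^{n_2}$. We call it *coercive* if, for some $\epsilon>0$, we have $Q(z)\ge\epsilon\|z\|^2$ for all $z\in\mathbb{Z}^n$.

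Any point $(x,y)$ defines a linear functional $L$ on the quadratics by

$$L(1)=1,\qquad L(z_i)=x_i,\qquad L(z_iz_j)=y_{ij}\quad(i\le j).$$

Thus $L(f)=f(x)$ whenever $f$ is affine. Setting $f=v^Tz+s+1$, the split inequalities (1) become

$$L\big(f(f-1)\big)\ge0\quad\text{for every affine } f \text{ with integer coefficients.} \tag{2}$$

**Lemma 1** *A point $(x,y)$ lies in $\mathrm{MIQ}_{n_1,n_2}$ if and only if $L(q)\ge0$ for every valid quadratic $q$. When $n_2=0$, it suffices to test the valid quadratics that are coercive.*

*Proof* Every linear inequality in $(x,y)$ has the form $L(q)\ge0$ for some quadratic $q$, and $L(q)=q(x)$ when $(x,y)\in F_{n_1,n_2}$. So the inequality holds on $F_{n_1,n_2}$ exactly when $q$ is valid. The first claim follows, since the closed convex hull of a set is the intersection of the closed half-spaces containing it.

Now let $n_2=0$ and let $q$ be valid. For $z\in\mathbb{Z}^n$ we have $Q(z)=\lim_{k\to\infty}q(kz)/k^2\ge0$, where $k$ runs over the positive integers. Hence $q+\epsilon\|z\|^2$ is valid and coercive for every $\epsilon>0$. If $L(q)+\epsilon L(\|z\|^2)\ge0$ for all such $\epsilon$, then $L(q)\ge0$. □

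## 4 The case of two integer variables ($n_1=2$, $n_2=0$)

We first place $x$ in a suitable lattice triangle, and then expand $q$ in the barycentric coordinates of that triangle.

**Lemma 2** *Let $q$ be a coercive quadratic in two variables and let $x\in\mathbb{R}^2$. There exist $p\in\mathbb{Z}^2$ and a basis $(u,w)$ of the lattice $\mathbb{Z}^2$ such that $x\in\mathrm{conv}\{p,\,p+u,\,p+w\}$ and*

$$Q(t_1u+t_2w)=at_1^2+2bt_1t_2+ct_2^2\qquad\text{with}\quad 0\le b\le\min\{a,c\}.$$

*Proof* Choose a basis $(u,w)$ minimising $Q(u)+Q(w)$. One exists because, by coercivity, only finitely many bases have this sum below any given bound. Replacing $w$ by $-w$ if necessary, we have $b\ge0$. Since $(u,u-w)$ and $(u-w,w)$ are also bases, minimality gives

$$a-2b+c=Q(u-w)\ge\max\{a,c\}.$$

Therefore $b\le 2b\le\min\{a,c\}$.

Write $x=p+\alpha u+\beta w$ with $p\in\mathbb{Z}^2$ and $\alpha,\beta\in[0,1]$. If $\alpha+\beta\le1$, we are done. Otherwise, replace $(p,u,w)$ by $(p+u+w,-u,-w)$. This leaves $a,b,c$ unchanged and turns $(\alpha,\beta)$ into $(1-\alpha,1-\beta)$. □

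**Theorem 1** (Burer and Letchford [3]) *A point $(x,y)$ lies in $\mathrm{MIQ}_{2,0}$ if and only if it satisfies all split inequalities.*

*Proof* Necessity was noted in Sect. 1. Suppose that $(x,y)$ satisfies (2), and let $q$ be valid and coercive. By Lemma 1, it is enough to show that $L(q)\ge0$.

Take $p,u,w,a,b,c$ from Lemma 2, and define affine functions $f,g,h$ by

$$z=p+f(z)\,u+g(z)\,w,\qquad h=1-f-g.$$

They have integer coefficients, because $p$ is integral and $(u,w)$ is a lattice basis. They are non-negative at $x$, because $x$ lies in the triangle. Moreover,

$$\begin{aligned}q={}&q(p+u)\,f+q(p+w)\,g+q(p)\,h\\&+(a-b)\,f(f-1)+(c-b)\,g(g-1)+b\,h(h-1).\end{aligned}\tag{3}$$

Indeed, as polynomials in $f$ and $g$, both sides have quadratic part $af^2+2bfg+cg^2$, so their difference is affine. It vanishes at the three vertices of the triangle, and is therefore zero.

Apply $L$ to (3). The first line gives $q(p+u)f(x)+q(p+w)g(x)+q(p)h(x)$, which is non-negative because $q$ is valid. The second line gives a non-negative number by (2), since $a-b$, $c-b$ and $b$ are non-negative. Hence $L(q)\ge0$. □

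*Remark 1* The passage to the limit in Lemma 1 reflects the fact that a valid quadratic need not be a finite non-negative combination of split quadratics. For example, in such an expression for $(z_1-\sqrt2z_2)^2$, every vector $v$ with positive weight would be orthogonal to $(\sqrt2,1)$. Being integral, it would then be zero.

## 5 Further complete descriptions

We now apply the same approach to three integer variables, and then allow continuous variables.

### 5.1 Up to three integer variables ($n_1\le3$, $n_2=0$)

The following classical result takes the place of Lagrange reduction.

**Lemma 3** (Selling [12]) *Let $q$ be a coercive quadratic in three variables. There exist vectors $u_1,\dots,u_4$ that generate $\mathbb{Z}^3$ and sum to zero, and numbers $\rho_{ij}\ge0$, such that*

$$Q\Big(\sum_{i=1}^4t_iu_i\Big)=\sum_{1\le i<j\le4}\rho_{ij}(t_i-t_j)^2\qquad(t\in\mathbb{R}^4). \tag{4}$$

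*Proof* Write $Q(z)=z^TAz$ with $A$ symmetric. Among all generating quadruples with sum zero, choose one minimising $\sum_iQ(u_i)$, which is possible by coercivity. Put $\rho_{ij}=-u_i^TAu_j$ for $i\ne j$. Since the vectors sum to zero, $Q(u_i)=\sum_{j\ne i}\rho_{ij}$, and (4) follows on expanding.

The quadruple $(-u_1,\,u_2,\,u_3+u_1,\,u_4+u_1)$ also generates $\mathbb{Z}^3$ and sums to zero. Passing to it changes the minimised quantity by

$$2u_1^TA(u_1+u_3+u_4)=2\rho_{12}.$$

So $\rho_{12}\ge0$, and the other pairs follow by symmetry. □

**Theorem 2** *For $1\le n\le3$, the split inequalities completely describe $\mathrm{MIQ}_{n,0}$.*

*Proof* Let $(x,y)$ satisfy (2), and let $q$ be valid and coercive. Again we must show that $L(q)\ge0$. The case $n=2$ is Theorem 1.

For $n=1$, put $f=z-\lfloor x\rfloor$. The function $\ell=q-Q(1)f(f-1)$ is affine and agrees with $q$ at $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$. Hence $L(q)\ge\ell(x)\ge0$.

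For $n=3$, take $u_1,\dots,u_4$ from Lemma 3, and note that $u_1,u_2,u_3$ form a basis of $\mathbb{Z}^3$. After relabelling these three vectors, we can write $x=p+\sum_{i=1}^3\alpha_iu_i$ with $p\in\mathbb{Z}^3$ and $1\ge\alpha_1\ge\alpha_2\ge\alpha_3\ge0$. Then $x$ is a convex combination of the integer points

$$p_k=p+u_1+\dots+u_k\qquad(k=0,1,2,3),$$

with weights $1-\alpha_1$, $\alpha_1-\alpha_2$, $\alpha_2-\alpha_3$ and $\alpha_3$.

Define affine functions with integer coefficients by $z=p+\sum_{i=1}^3f_i(z)u_i$ and $f_4=0$. By (4), the function

$$\ell=q-\sum_{1\le i<j\le4}\rho_{ij}(f_i-f_j)(f_i-f_j-1)$$

is affine. For $i<j$, the value of $f_i-f_j$ at $p_k$ is $1$ if $i\le k<j$, and $0$ otherwise. Thus $\ell(p_k)=q(p_k)\ge0$ for each $k$, and (2) gives $L(q)\ge\ell(x)\ge0$. □

### 5.2 The mixed case ($n_1>0$ and $n_2>0$)

A *positive semidefinite (psd) inequality* is one of the form $L(f^2)\ge0$, where $f$ is affine with real coefficients. In this subsection, split inequalities are understood to involve only the integer variables. Both families are valid for $\mathrm{MIQ}_{n_1,n_2}$.

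**Proposition 1** *If the split inequalities completely describe $\mathrm{MIQ}_{n_1,0}$, then the split and psd inequalities completely describe $\mathrm{MIQ}_{n_1,n_2}$ for every $n_2\ge1$.*

*Proof* Let $(x,y)$ satisfy both families, and let $q$ be valid. Denote the integer variables by $\zeta$ and the continuous ones by $\xi$, and write

$$q(\zeta,\xi)=\xi^TC\xi+2\xi^Td(\zeta)+e(\zeta),$$

with $C$ symmetric, $d$ affine and $e$ quadratic. Since $q(0,\xi)\ge0$ for all $\xi$, the matrix $C$ is psd. By adding $\epsilon\|\xi\|^2$ to $q$ and letting $\epsilon$ tend to zero, we may assume that $C$ is positive definite. Completing the square gives

$$q(\zeta,\xi)=\big\|C^{1/2}\xi+C^{-1/2}d(\zeta)\big\|^2+r(\zeta),$$

where $r=e-d^TC^{-1}d$ is a quadratic. The psd inequalities yield $L(q)\ge L(r)$. Also, $r(\zeta)=\min_\xi q(\zeta,\xi)\ge0$ for all $\zeta\in\mathbb{Z}^{n_1}$, so the hypothesis and Lemma 1 yield $L(r)\ge0$. By Lemma 1 again, $(x,y)\in\mathrm{MIQ}_{n_1,n_2}$. □

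**Corollary 1** *For $1\le n_1\le3$ and every $n_2\ge1$, the split and psd inequalities completely describe $\mathrm{MIQ}_{n_1,n_2}$.*

*Proof* Combine Theorem 2 and Proposition 1. □

In particular, the question about $\mathrm{MIQ}_{1,1}$ raised in [3, Sect. 7] has a positive answer. If one uses the theorem of [13] in place of Theorem 2, the corollary extends to $n_1\le5$.

## 6 Concluding remarks

We have derived the Burer–Letchford theorem from Lagrange reduction and the identity (3), and its three-variable analogue from Selling reduction.

The argument as given stops at three integer variables, because a lattice of dimension four need not have an obtuse superbase (see [4]). It would be interesting to find an equally direct proof for $n=4$ and $n=5$, where the result is known from [13]. Our proofs also make essential use of changes of lattice basis, so they do not apply to the sets $\mathrm{MIQ}^+_{n_1,n_2}$ of [3], in which the variables are required to be non-negative.
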